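# Only Doubters Ask: How Cheap Must Conversation Be to Make Cascades Reliable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individuals choose in sequence between two projects and observe all past choices. For a cost ε, each can learn everything his immediate predecessor knows. We determine how the probability of a wrong cascade behaves as ε falls to zero, when the prior is even and signal log-likelihood ratios have a continuous positive density on an interval [−a, a]. If individuals decide whether to converse before seeing their signals, the probability is of order ε. If they decide afterwards and converse in private, only those who doubt their predecessor ask. In every equilibrium the probability in a given state is then asymptotic to $(K\varepsilon\log^2(1/\varepsilon))^{1/\lambda}$, with explicit constants $K$ and $\lambda>1$. For small costs, the option to skip a useless conversation produces both more conversations and worse cascades. If they decide afterwards and the act of conversing is public, errors stay bounded away from zero however small the cost.

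> *By doubting we come to inquiry, and by inquiry we perceive the truth.*
>
> —Peter Abelard, *Sic et Non*, Prologue

## 1 Introduction

People who are about to follow a colleague's example seldom ask for his reasons when their own impressions agree with his. They ask when they have doubts. This economy is sensible for each of them, but it affects what can be passed on. A person who did not ask cannot repeat the answer.

In the models of Banerjee (1992) and Bikhchandani, Hirshleifer and Welch (1992), individuals observe only actions and often settle on the wrong one. Smith and Sørensen (2000) trace this failure to bounded signals. Cao and Hirshleifer (2002, Section 5.2) let each individual pay a cost ε to learn his predecessor's entire information set, so that signals can travel down a chain of conversations.¹ They show that the chain eventually breaks. In their examples with binary signals, the resulting loss does not vanish with ε.

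In their analysis, the decision to converse rests on the public history alone. We ask what happens if an individual may first look at his own signal. How cheap must conversation then be to make a cascade reliable?

An individual whose signal supports his predecessor's choice will copy that choice whatever he is told, so he never pays. Every supporting signal therefore breaks the chain, at any positive cost. One might expect conversation to accomplish little. In fact the outcome depends on whether the breaks can be seen. With an even prior, and signals whose log-likelihood ratio has a continuous positive density on [−a, a], we obtain the following.

| Decision to converse | Long-run probability of error as ε → 0 |
|---|---|
| Before the signal | of order $\varepsilon$ |
| After the signal, in private | $(1+o(1))\,\big(K\varepsilon\log^2(1/\varepsilon)\big)^{1/\lambda}$ |
| After the signal, in public | at least $1/(1+e^{5a})$ |

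The middle row is the main result. Its constants $K$ and $\lambda>1$ are explicit, and may differ between the two states. Behind it lies a stronger property: all cascades on a given project freeze at asymptotically the same odds, whatever the equilibrium and whatever the early signals.

The exponent reflects the fact that a well-established herd can be overturned only by an unbroken line of doubters. The logarithm reflects an unravelling. When the mildest doubters stop asking, long lines become rarer, which leads stronger doubters to stop as well.

Several earlier papers are related. The principle that information is bought only if it can change one's action is central to Ali (2018). Kultti and Miettinen (2007) and Song (2015) study costly observation of past actions, and Song shows that it matters whether observation precedes or follows the signal. Cheredina and Lukyanov (2025) study visible, costly tests of the state that are chosen after the signal.

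Closest in mechanism are Schoenebeck, Su and Subramanian (2018). They design one-bit questions to the predecessor under which long stretches of contrary evidence overturn wrong cascades. Their questions are free, and their scheme relies on individuals who ask without benefiting. Here every question must pay for itself, and our concern is the point at which it ceases to do so. To our knowledge this point has not been determined before. The main tools, exponential tilting and renewal theory, are classical (Feller 1971, Chapters XI–XII).

Section 2 describes the setting. Section 3 gives the main result. Section 4 compares it with conversation chosen before the signal, and Section 5 considers public conversation. Section 6 concludes. Proofs are in the Appendix.

¹ A revised version of their paper appeared as Cao, Han and Hirshleifer (2011). We refer throughout to the 2002 version.

## 2 The Economic Setting and an Illustrative Example

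There are two equally likely states, $u$ and $d$. Project $Y$ pays $1$ in state $u$ and $-1$ in state $d$. Project $Z$ pays $0$. A mistake therefore costs $1$. Risk-neutral individuals $i=1,2,\dots$ choose in sequence. They observe all past choices but no payoffs.

Individual $i$ receives a private signal, which we identify with its log-likelihood ratio $X_i$ in favor of $u$. Signals are independent and identically distributed given the state.

**Assumption 1.** *In state $u$, $X_i$ has a density $f$ that is continuous and strictly positive on $[-a,a]$ and zero elsewhere.*

The density in state $d$ is then $e^{-x}f(x)$. The range of the signal is symmetric, but its distribution need not be symmetric across states.

Before choosing, Individual $i\ge2$ may pay $\varepsilon>0$ to *converse*. He then learns all that Individual $i-1$ knows, including anything the latter learned by conversing. We consider three regimes.

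- **Ask first.** The decision to converse precedes the signal. As in Cao and Hirshleifer (2002), an indifferent individual converses.
- **Look first, in private.** The decision follows the signal, and the public history contains only project choices.
- **Look first, in public.** The decision follows the signal. The public history also records who conversed, though not what was said.

In the last two regimes indifference may be resolved in any way, including by private randomization. We use perfect Bayesian equilibrium. No payoff depends on later play, so equilibria can be constructed one individual at a time, and only histories on the equilibrium path matter.

**Definition.** *A **permanent cascade** starts at a public history if, with probability one, no later individual converses and all later individuals choose the same project. It is **wrong** if that project is inferior in the true state.*

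If a permanent cascade starts almost surely, the expected payoff of late individuals tends to $1/2$ minus the probability that it is wrong. That probability is thus the long-run welfare loss.

Let $H^i$ be the public history after Individual $i$ acts, and let $L_i$ be the log odds of $u$ given $H^i$, with $L_0=0$. Let $S_i$ be Individual $i$'s own log odds when he chooses. By conditional independence,

$$
S_i=\begin{cases}S_{i-1}+X_i&\text{if he converses,}\\ L_{i-1}+X_i&\text{otherwise.}\end{cases}\tag{1}
$$

He chooses $Y$ if $S_i>0$ and $Z$ if $S_i<0$.

Call him a *doubter* if his signal opposes his predecessor's choice. Suppose that the predecessor chose $Y$, so that $S_{i-1}\ge0$ and $L_{i-1}\ge0$. If $X_i\ge0$, both lines of (1) are nonnegative and conversation is worthless. Hence **when individuals look first, only doubters converse.**

To illustrate, let $a=1$, and suppose that the public log odds have long been near $10$. A doubter gains from asking only if his predecessor's log odds are below $1$. This requires a line of about nine or more consecutive doubters, each of whom asked the one before.

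If conversation is private, he cannot tell whether he stands at the end of such a line. For a small enough cost he asks, and in doing so he keeps alive the possibility that makes his successor ask. If conversation is public, he usually sees that the line is short. He does not ask, and so the line never becomes long.

## 3 Private Conversation among Doubters

### 3.1 The Accuracy of Cascades

Define $\lambda$ by

$$
\int_0^a e^{\lambda s}f(-s)\,ds=1.\tag{2}
$$

The integral increases without bound in $\lambda$, and at $\lambda=1$ it equals $\Pr(X_i<0\mid d)<1$. So there is a unique root, and $\lambda>1$. Put

$$
m=\int_0^a s\,e^{\lambda s}f(-s)\,ds,\qquad B=\int_0^a e^{-\lambda x}f(x)\,dx,\qquad K=\frac{e^2f(0)^2}{2\lambda^2mB},
$$

$$
R_Y(\varepsilon)=\big(K\varepsilon\log^2(1/\varepsilon)\big)^{1/\lambda}.
$$

Define $R_Z(\varepsilon)$ in the same way, with $f(x)$ replaced by $e^xf(-x)$, the density of $-X_i$ in state $d$.

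**Proposition 1.** *Suppose that Assumption 1 holds and that individuals look first, in private. For every $\delta>0$ there is an $\varepsilon_0>0$ such that, for $\varepsilon<\varepsilon_0$ and in every equilibrium:*

*(i) a permanent cascade starts with probability one;*

*(ii) almost surely, if the cascade is on project $n\in\{Y,Z\}$, the final public odds that $n$ is inferior lie between $e^{-\delta}R_n(\varepsilon)$ and $e^{\delta}R_n(\varepsilon)$.*

*Furthermore, (iii) in the state in which $n$ is inferior, the probability of a permanent cascade on $n$ is $(1+o(1))R_n(\varepsilon)$ as $\varepsilon\to0$, uniformly over equilibria.*

### 3.2 Implications

The intuition is as follows. Suppose that the public log odds $L$ are large and that all doubters ask. The chance that a line of doubters has carried the predecessor's log odds from $L$ down to near zero is of order $e^{-\lambda L}$. This is far smaller than $e^{-L}$, the chance that the herd is wrong. An individual pays according to the first probability, while society suffers according to the second. Setting $e^{-\lambda L}$ equal to $\varepsilon$ suggests an error of $\varepsilon^{1/\lambda}$.

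Conversation actually stops sooner. Suppose that only those with signals below $-t$ ask. Each link in the line is then slightly less likely, and the number of links needed is proportional to $L$. The marginal doubter gains only when his predecessor is within $t$ of indifference, and his gain is then of order $t$. His value of asking is approximately

$$
\frac{B}{m}\cdot\frac{t^2}{2}\,e^{-\lambda L}\,e^{-f(0)tL/m}.
$$

A cutoff $t$ can sustain itself only if this is at least $\varepsilon$. The expression is largest at $t=2m/(f(0)L)$. Once even that maximum falls below $\varepsilon$, conversation unravels. This happens when $e^{-L}$ is approximately $R_Y(\varepsilon)$.

**Numerical Example.** Let the belief based on a single signal be uniformly distributed, ex ante, on $[0.4,0.6]$. Equation (2) becomes $10\int_{0.4}^{0.5}q^{1-\lambda}(1-q)^\lambda dq=1$, so $\lambda\approx3.65$. For small costs, halving the probability of a wrong cascade requires dividing the cost by about $12.5$.

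Weaker signals can make cost reductions far less effective. When signals are symmetric across states, $\Pr(X_i<0\mid u)\le1/2$, so (2) gives $\lambda\ge(\log2)/a$. The exponent $1/\lambda$ can thus be arbitrarily close to zero.

## 4 The Option Not to Ask Can Increase Talk and Reduce Accuracy

When individuals ask first, a supporting signal no longer breaks the chain.

**Proposition 2.** *Suppose that Assumption 1 holds and that individuals ask first. There are constants $c,C>0$ such that for all small $\varepsilon$ a permanent cascade starts with probability one, and in each state it is wrong with probability between $c\varepsilon$ and $C\varepsilon$. The expected number of conversations is at most $C\log(1/\varepsilon)$.*

Intuitively, along an unbroken chain a wrong herd is always likely to be close to reversal. The private value of asking is therefore proportional to the chance that the herd is wrong. The discontinuity at zero cost that Cao and Hirshleifer (2002, Result 3) find with binary signals does not occur under Assumption 1.

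Looking first lets each individual avoid conversations that are useless to him. It does not save conversations for society.

**Corollary.** *Suppose that Assumption 1 holds and that individuals look first, in private. There is a $c>0$ such that for all small $\varepsilon$, in every equilibrium, the expected number of conversations is at least*

$$
c\,\big(\varepsilon\log^2(1/\varepsilon)\big)^{-(1-1/\lambda)}.
$$

*Hence, as $\varepsilon\to0$, both the expected number of conversations and the probability of a wrong cascade exceed their ask-first values by factors that tend to infinity.*

Nearly everything a doubter learns is discarded at the next supporting signal. Public beliefs therefore improve very slowly, and individuals keep paying in the meantime.

## 5 Conversation in Public

**Proposition 3.** *Suppose that individuals look first, in public, and that $|X_i|\le a$. Assumption 1 is not required. For every $\varepsilon>0$ and in every equilibrium, each individual chooses the inferior project with ex ante probability at least $1/(1+e^{5a})$.*

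Seeing who has conversed is informative, since it identifies some doubters. But it also reveals where each line begins. Nobody pays to be the second member of a line unless two signals could change his choice, so lines form only while public beliefs are weak. Under Assumption 1 and for small costs, making conversations visible therefore lowers long-run welfare.

## 6 Conclusion

The value of cheap conversation depends on when people decide to ask and on whether they are seen asking. Under Assumption 1, the long-run error is proportional to the cost if they ask before forming a view. It is roughly a fractional power of the cost if they ask privately when in doubt. It does not vanish if they ask publicly when in doubt.

This suggests a rationale for routine briefings by a predecessor, held whether or not the newcomer has concerns. It also suggests a rationale for keeping discretionary consultations confidential. We have not treated observed payoffs, and Propositions 1 and 2 do not cover discrete signals.

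## Appendix

Constants $c,C>0$ may change from line to line. Unless otherwise stated they depend only on $f$, and never on $\varepsilon$, the equilibrium or the history. Subscripts on $\Pr$ and $E$ denote the state. Let $p>0$ be the smallest of the four probabilities $\Pr_\theta(X_i>0)$ and $\Pr_\theta(X_i<0)$, for $\theta=u,d$.

A *run* is a maximal block of identical choices. We treat runs on $Y$; exchanging the states gives the results for $Z$. To study a run, we fix the history at which it begins and follow the continuation $Y,Y,\dots$. By (1), its first member has $S_i\in[0,a]$.

At a date $i$ in the run, let $\nu_i$ be the law of $S_i$ given $H^i$ and state $u$. It has a density $g_i$ on $[0,\infty)$. By Bayes' rule, the corresponding law in state $d$ is $e^{L_i-z}\nu_i(dz)$. Thus

$$
e^{-L_i}=\int e^{-z}\,\nu_i(dz).\tag{3}
$$

In particular, $L_i\in[0,a]$ at the first date of a run. At every later date, a signal above $a/2$ gives $S_i\ge a/2$, so

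$$
\nu_i([a/2,\infty))\ge c.\tag{4}
$$

We also use the following observation.

**(F)** *If $|L_i|>2a$ and Individual $i+1$ converses with probability zero, a permanent cascade starts.*

Indeed, $|S_{i+1}|>a$ and its sign is known. So $L_{i+1}=L_i$, and conversing with Individual $i+1$ is worthless. The argument then repeats.

### Proof of Proposition 1

We require five lemmas. For $s>0$ let

$$
V_i^-(s)=\int(e^{s-z}-1)^+\nu_i(dz),\qquad V_i^+(s)=\int(1-e^{s-z})^+\nu_i(dz).
$$

**Lemma 1.** *The gross value of conversing to Individual $i+1$ with signal $-s$ is*

$$
V_i(s)=\frac{\min\{V_i^-(s),V_i^+(s)\}}{1+e^{s-L_i}}.
$$

*For $s\le L_i$ the minimum is $V_i^-(s)$. On that range $V_i$ is nondecreasing, and strictly increasing where positive.*

*Proof.* Given his signal, the events $(u,\,S_i\in dz)$ and $(d,\,S_i\in dz)$ have probabilities proportional to $\nu_i(dz)$ and $e^{s-z}\nu_i(dz)$. By (3) the total weight is $1+e^{s-L_i}$. In these weights, learning $S_i$ gains $V_i^-$ over choosing $Y$ outright and $V_i^+$ over choosing $Z$ outright. Also $V_i^--V_i^+=e^{s-L_i}-1$. So for $s\le L_i$,

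$$
V_i(s)=\frac{\int(e^{-z}-e^{-s})^+\nu_i(dz)}{e^{-s}+e^{-L_i}}.
$$

The numerator is nondecreasing in $s$ and the denominator is strictly decreasing. ∎

The next lemma shows that strong public beliefs move slowly.

**Lemma 2.** *Along a run, $0\le L_{i+1}-L_i\le Ce^{-\kappa L_i}$ for a constant $\kappa>0$. Consequently, if $L=L_i$ is large enough, the run began more than $L^5$ dates before $i$, and $|L_j-L|\le1/L$ whenever $|j-i|\le L^5$.*

*Proof.* We have $E_u[e^{-S_{i+1}}\mid H^i]=e^{-L_i}$. Conditioning on $S_{i+1}>0$ weakly lowers the mean of any decreasing function of $S_{i+1}$. Hence $L_{i+1}\ge L_i$ by (3).

The run continues with probability at least $p$ in each state, so

$$
L_{i+1}-L_i\le-\log\Pr\nolimits_d(S_{i+1}>0\mid H^i)\le\min\Big\{\log\frac1p,\ \frac1p\Pr\nolimits_d(S_{i+1}<0\mid H^i)\Big\}.\tag{5}
$$

Choose $\kappa>0$ with $(e^a/p)^\kappa(1-p)<1$, and let $\Psi_i=E_d[e^{-\kappa(S_i-L_i)}\mid H^i]$. Only doubters converse, and $X_{i+1}$ is independent of the past given the state. So (1) gives

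$$
E_d[e^{-\kappa(S_{i+1}-L_i)}\mid H^i]\le e^{\kappa a}\big((1-p)\Psi_i+1\big).\tag{6}
$$

Conditioning on $S_{i+1}>0$ and using (5), we get $\Psi_{i+1}\le(e^a/p)^\kappa((1-p)\Psi_i+1)$. At the first date of the run $\Psi_i\le e^{\kappa a}$, so $\Psi_i\le C$ throughout.

By (6) and Markov's inequality, $\Pr_d(S_{i+1}<0\mid H^i)\le Ce^{-\kappa L_i}$, and (5) gives the first claim. It follows that $e^{\kappa L_i}$ starts at no more than $e^{\kappa a}$ and grows by at most $C$ per date. This gives the second claim. ∎

For $t\in[0,a/8]$, define $\lambda_t$ by requiring that

$$
k_t(s)=e^{\lambda_ts}f(-s)\mathbf 1_{[t,a]}(s)
$$

be a probability density, and let $m_t$ be its mean. By the implicit function theorem, $d\lambda_t/dt=k_t(t)/m_t$. Write $\gamma=f(0)/m$ and $G=B/m$. Then $m_t=m+O(t)$, and

$$
\lambda_t\ge\lambda+ct,\qquad \lambda_t=\lambda+(\gamma+o(1))t\quad\text{as }t\to0.\tag{7}
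$$

We need the renewal density theorem uniformly in $t$, and include a short proof.

**Lemma 3.** *Let $U_t=\sum_{n\ge1}k_t^{*n}$. Uniformly in $t\in[0,a/8]$, we have $U_t(y)\to1/m_t$ as $y\to\infty$, and $\|k_t^{*n}\|_\infty\to0$ as $n\to\infty$.*

*Proof.* On $[t,a]$ we have $c\le k_t\le C$. A renewal process with step density $k_t$ therefore has a uniformly bounded expected number of points in any interval of length $a$. Hence $U_t\le C$.

Let $\pi_t(s)=m_t^{-1}\int_s^ak_t$ for $s\in[0,a]$, and zero elsewhere. This is a bounded probability density. Decomposing according to the last renewal before $y$ gives

$$
\int U_t(y-s)\pi_t(s)\,ds=1/m_t\qquad(y>a).
$$

For $y>2a$ we also have $U_t(y)=(U_t*k_t^{*2})(y)$.

Since $k_t^{*2}\ge c$ on $[a/2,3a/2]$, there is an $\alpha>0$, independent of $t$, with $k_t^{*2}(s)\ge\alpha\pi_t(s-a/2)$. For $y>2a$,

$$
U_t(y)-\frac1{m_t}=\int\Big(U_t(y-s)-\frac1{m_t}\Big)\Big(k_t^{*2}(s)-\alpha\pi_t(s-a/2)\Big)ds.
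$$

The last factor is nonnegative, is supported in $[0,2a]$, and has mass $1-\alpha$. So $\sup_{y>r}|U_t(y)-1/m_t|$ shrinks by the factor $1-\alpha$ whenever $r\ge0$ increases by $2a$. This proves the first claim.

For the second, $k_t$ is a mixture that gives a fixed positive weight to the uniform density on $[a/2,a]$. Thus $k_t^{*n}$ is a mixture of uniformly bounded densities containing a binomial number of uniform factors. The supremum of a $j$-fold convolution of uniform densities tends to zero with $j$. ∎

The main estimate concerns the chance that the predecessor is near indifference. It allows conversation rules to vary from one individual to the next.

**Lemma 4.** *There is a constant $C$ such that for every $\eta>0$ there is an $\bar L$ with the following property. Let $i$ be a date in a run with $L=L_i\ge\bar L$. Let $W=\lceil L^2\rceil$, $t\in[0,a/8]$ and $z\in[0,a]$.*

*(a) If Individuals $i-W+1,\dots,i$ converse at all signals below $-t$, then $g_i(z)\ge(G-\eta-Ct)e^{-\lambda_t(L-z)}$.*

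*(b) If they converse at no signal above $-t$, then $g_i(z)\le(G+\eta+Ct)e^{-\lambda_t(L-z)}$.*

*Proof.* Here $o(1)$ refers to $L\to\infty$ and is uniform in everything else. The index $j$ ranges over $i-W<j\le i$. By Lemma 2, these dates and date $i-W$ lie in the run.

Let $\varphi_j(x)$ be $f(x)$ times the probability that Individual $j$ converses at signal $x$. Let $b_j(z)=(f-\varphi_j)(z-L_{j-1})$ and $q_j=\Pr_u(S_j>0\mid H^{j-1})$. By (1),

$$
g_j=(g_{j-1}*\varphi_j+b_j)/q_j\quad\text{on }[0,\infty).
$$

Markov's inequality gives $1-q_j\le e^{-L_{j-1}}$, so $\prod_jq_j=1-o(1)$. Each $\varphi_j$ is supported on the negative half-line. A path that ends at $z\ge0$ has therefore never been negative, and we may iterate without truncation:

$$
g_i(z)=(1+o(1))\Big[\sum_j(b_j*\varphi_{j+1}*\dots*\varphi_i)(z)+(g_{i-W}*\varphi_{i-W+1}*\dots*\varphi_i)(z)\Big].
$$

The last term is at most $C(1-p)^{W-1}=o(e^{-\lambda_tL})$.

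Now put $y=L-z$ and $\Delta_j=L-L_{j-1}\in[0,1/L]$. Define

$$
\psi_j(s)=e^{\lambda_ts}\varphi_j(-s),\qquad w(s)=e^{\lambda_ts}f(-s)\mathbf 1_{\{s<t\}}.
$$

Multiplying by $e^{\lambda_ty}$ gives

$$
e^{\lambda_ty}g_i(z)=(1+o(1))\sum_j\big((w+k_t-\psi_j)*\psi_{j+1}*\dots*\psi_i\big)(y-\Delta_j)+o(1).\tag{8}
$$

We first show that, for $v=w$ and for $v=w\mathbf 1_{\{s<0\}}$,

$$
\sum_j\big(v*k_t^{*(i-j)}\big)(y-\Delta_j)=G+O(t)+o(1).\tag{9}
$$

Bound $v(\cdot-\Delta_j)$ above and below by the supremum and infimum of $v(\cdot-\Delta)$ over $\Delta\in[0,1/L]$. Both envelopes are supported in $[-a,a+1]$. By the uniform continuity of $f$ on $[-a,a]$, both have integral $B+O(t)+o(1)$.

The term $j=i$ vanishes because $y\ge L-a$. Adding the convolution powers $n\ge W$ changes the sum by $o(1)$, because $k_t^{*n}(r)\le Ce^{\lambda_tr}(1-p)^{n-1}$. So, up to $o(1)$, the sum lies between the convolutions of the two envelopes with $U_t$, evaluated at $y$. Lemma 3 gives (9).

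In case (a), $\psi_j\ge k_t$ and $w+k_t-\psi_j\ge w\mathbf 1_{\{s<0\}}$ almost everywhere. So (8) and (9) give the claim.

In case (b), $\psi_j\le k_t$, and the terms of (8) that come from $w$ are bounded by (9). It remains to bound those that come from $k_t-\psi_j$. Let $M=\lfloor L/(2a)\rfloor$ and $\beta_j=\int\psi_j\le1$. Terms with $j>i-M$ vanish, because at most $M$ steps of length at most $a$ cannot reach $y-\Delta_j$. In the other terms, bound the last $M$ factors by $k_t$. Their sum is then at most

$$
\|k_t^{*M}\|_\infty\sum_{j\le i-M}(1-\beta_j)\prod_{j<l\le i-M}\beta_l\ \le\ \|k_t^{*M}\|_\infty,
$$

since the sum telescopes. This is $o(1)$ by Lemma 3. ∎

The last lemma ensures that conversation can restart after any reversal.

**Lemma 5.** *Let $i$ be the first date of a run, and let $\varepsilon$ be small. Then $\nu_{i+1}([r/8,r])\ge cr^2$ for all $r\in[\varepsilon^{1/3},a/4]$.*

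*Proof.* Write $L=L_i$ and $\nu=\nu_i$. Recall that $L\in[0,a]$ and that $\nu$ is supported on $[0,a]$.

*Case I: Individual $i+1$ converses at no signal in $(-L+r/2,\,-L+r)$.* These signals lie in $[-a,a]$, have probability at least $cr$, and give $S_{i+1}\in(r/2,r)$.

*Case II: he converses with positive probability at some such signal.* Then $L>r/2$, and by Lemma 1, $V_i(s)>\varepsilon$ on $[L-r/2,L]$.

Let $\mu=\nu((L-r/4,a])$. By (3), $e^{-L}\ge(1-\mu)e^{-L+r/4}$, so $\mu\ge cr$. Let $y$ be a median of $\nu$ restricted to $(L-r/4,a]$. For any $s$ with $L<s\le y-r/8$,

$$
V_i(s)=\frac{V_i^+(s)}{1+e^{s-L}}\ge\frac{(\mu/2)(1-e^{-r/8})}{1+e^a}\ge cr^2>\varepsilon .
$$

So he converses at every signal $-s$ with $s\in[L-r/2,\,y-r/8]$.

Consider the event that $S_i\in(L-r/4,y]$ and $-X_{i+1}\in[S_i-r/4,\,S_i-r/8]$. In state $u$ it has probability at least $(\mu/2)cr$. On this event he converses, and $S_{i+1}\in[r/8,r/4]$. ∎

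We now prove the proposition. Fix $\delta>0$, and set $L^*=-\log R_Y(\varepsilon)$ and $t^*=2/(\gamma L^*)$. From here on, $o(1)$ refers to $\varepsilon\to0$. Since $\lambda L^*\sim\log(1/\varepsilon)$, the definition of $K$ gives

$$
\frac{2G}{(e\gamma L^*)^2}\,e^{-\lambda L^*}=(1+o(1))\,\varepsilon.\tag{10}
$$

Choose $\eta>0$ small. Then choose $\bar L\ge a+2$ large enough for Lemmas 2 and 4, in such a way that

$$
\frac{(1-\eta/G)e^{\lambda\delta}}{1+e^{a-\bar L}}>1>(1+\eta/G)e^{-\lambda\delta}.\tag{11}
$$

These choices do not depend on $\varepsilon$.

**Step 1: Conversation continues below $L^*-\delta$.** Number the dates of a run $1,2,\dots$. We claim that for small $\varepsilon$, whenever $i\ge2$ and $L_i\le L^*-\delta$,

$$
V_i(s)>\varepsilon\quad\text{for all }s\in[t^*,a/4].\tag{12}
$$

By Lemma 1, (12) extends to all $s\in[t^*,a]$ when $L_i\ge a$.

By (4), $V_i^+(s)\ge c$ for $s\le a/4$. Also $V_i^-$ is nondecreasing. So when $L_i\le\bar L$, it suffices to bound $V_i^-(t^*)$ below by a constant times a power of $t^*$, which is far larger than $\varepsilon$. We argue by induction on $i$.

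*The case $i=2$.* Lemma 5 with $r=t^*/2$ gives $V_2^-(t^*)\ge c(t^*)^3$, and (12) follows.

*The case $i\ge3$ and $L_i\le\bar L$.* Fix an integer $J\ge2$ with $Ja/8\ge\bar L+a$. Let $I=[a/(128J),a/4]$. For small $\varepsilon$, the induction hypothesis says that Individuals $3,\dots,i$ converse at all signals $-s$ with $s\in I$. Let $n=\min\{J,i-2\}$.

- If $n=i-2$, Lemma 5 gives $\nu_{i-n}([a/32,a/4])\ge c$.
- Otherwise $n=J$, and positive signals of Individual $i-J$ give $\nu_{i-n}([a/32,\bar L+a/4])\ge c$.

The $n$-fold convolution of $\mathbf 1_I$ is bounded away from zero on $[a/64,a/4]$ for every $n\le J$, and on $[a/64,\bar L+a/4]$ for $n=J$. Consider the paths on which the last $n$ individuals all have signals in $-I$. Along them $S$ decreases, so all choose $Y$ if $S_i>0$. These paths give $g_i\ge c(\bar L)>0$ on $[0,a/64]$. Hence $V_i^-(t^*)\ge c(\bar L)(t^*)^2/2$.

*The case $L_i>\bar L$.* By Lemma 2 and the induction hypothesis, Lemma 4(a) applies with $t=t^*$. Since $e^{t^*-z}-1\ge t^*-z$,

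$$
V_i(t^*)\ge\frac{G-\eta-Ct^*}{1+e^{a-\bar L}}\cdot\frac{(t^*)^2}{2}\,e^{-\lambda_{t^*}(L^*-\delta)}.
$$

By (7), $\lambda_{t^*}L^*=\lambda L^*+2+o(1)$. By (10) and (11), the right side exceeds $\varepsilon$ for small $\varepsilon$. Lemma 1 gives (12), which completes the induction.

**Step 2: Conversation unravels above $L^*+\delta$.** Suppose that the run first reaches $L^*+\delta$ at date $i_0$. Let

$$
N=\lceil(L^*)^2\rceil,\qquad h=\frac{a}{8N},\qquad i_1=i_0+2N(N+1).
$$

By Lemma 2, $L^*+\delta\le L_i\le L^*+\delta+o(1)$ for $i_0\le i\le i_1$. In particular $\lceil L_i^2\rceil\le2N$ at these dates.

Suppose that the hypothesis of Lemma 4(b) holds at such a date with cutoff $t$. For $s\le a$ we have $\int_0^s(e^{s-z}-1)e^{\lambda_tz}dz\le e^{\lambda_ts}s^2/2$. Therefore

$$
V_i(s)\le(G+\eta+Ct)\,e^{\lambda_ts}\,\frac{s^2}{2}\,e^{-\lambda\delta}\,e^{-\lambda L^*}e^{-(\lambda_t-\lambda)L^*}.\tag{13}
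$$

If $t>(L^*)^{-1/2}$, then by (7) and (10) this is at most $C\varepsilon(L^*)^2e^{-c\sqrt{L^*}}<\varepsilon$ for all $s\le a$.

If $t\le(L^*)^{-1/2}$, then $\lambda_t-\lambda\ge\gamma't$, where $\gamma'=\gamma-o(1)$ does not depend on $t$. Moreover,

$$
\frac{(t+h)^2}{2}e^{-\gamma'tL^*}\le e^{\gamma'hL^*}\max_{x\ge0}\frac{x^2}{2}e^{-\gamma'xL^*}=(1+o(1))\frac{2}{(e\gamma L^*)^2}.
$$

By (10), (11) and (13), $V_i(s)<\varepsilon$ for all $s\le t+h$.

In either case, if the last $2N$ individuals converse at no signal above $-t$, the next converses at no signal above $-(t+h)$. Nobody converses at a positive signal. By induction on $n=0,\dots,N$, no individual $j$ with $i_0+2Nn<j\le i_1$ converses at a signal above $-nh$.

At date $i_1$ we may therefore take $t=Nh=a/8$. The first case shows that Individual $i_1+1$ does not converse at all. By (F), a permanent cascade starts. Hence $L_i\le L^*+2\delta$ at every date of every run on $Y$.

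**Step 3: A permanent cascade starts.** By Step 2 and its counterpart for $Z$, the sequence $L_i$ is bounded. It converges almost surely, since the public belief is a martingale.

Each individual copies his predecessor with conditional probability at least $p$, so this happens infinitely often. Whenever it does, $|L_i|\ge c$ by (3) and (4). The limit is therefore nonzero, and almost surely some run lasts forever. Say it is on $Y$.

By the conditional Borel–Cantelli lemma, $\Pr(\text{Individual }i+1\text{ chooses }Z\mid H^i)\to0$ almost surely on this event. An individual who converses must expect to choose $Z$ with probability at least $\varepsilon$, or else he would do better by choosing $Y$ outright. So the probability of conversation given $H^i$ also tends to zero. The same is true in state $u$, because $\Pr(u\mid H^i)\ge1/2$.

By (12), this forces $L_i>L^*-\delta>2a$ eventually. From then on, $S_{i+1}\le a$ only if Individual $i+1$ converses. Thus

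$$
\sup_{s\le a}V_{i+1}(s)\le e^a\,\nu_{i+1}([0,a])\to0.
$$

Eventually this is below $\varepsilon$, and (F) applies. The final log odds lie in $[L^*-\delta,L^*+2\delta]$. Since $\delta$ was arbitrary, this proves (i) and (ii).

**Step 4: The probability of a wrong cascade.** Every finite history satisfies $\Pr_d(H^i)=e^{-L_i}\Pr_u(H^i)$. Summing over the histories at which a permanent cascade on $Y$ first starts,

$$
\Pr\nolimits_d(\text{cascade on }Y)=E_u\big[e^{-L_\infty};\ \text{cascade on }Y\big].\tag{14}
$$

By (ii), this equals $(1+o(1))R_Y(\varepsilon)\Pr_u(\text{cascade on }Y)$. The counterpart for $Z$ shows that $\Pr_u(\text{cascade on }Z)\to0$. So $\Pr_u(\text{cascade on }Y)\to1$, which proves (iii). ∎

### Proof of Proposition 2

Decisions to converse are now functions of the public history. Until the first refusal, the equilibrium coincides with the process in which $S_i=X_1+\dots+X_i$ for all $i$, with $S_0=0$. We study that process. Equations (3), (4) and (5) remain valid for it.

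We use a theorem of Iglehart (1974). Suppose that a random walk starts at zero and has bounded, nonlattice steps that have negative mean and are positive with positive probability. Then the probability that it stays positive for $n$ steps is asymptotic to a positive constant times $\rho^nn^{-3/2}$, for some $\rho\in(0,1)$.

We first show that at every date of a run on $Y$,

$$
\Pr\nolimits_d(S_i\le a/8\mid H^i)\ge c.\tag{15}
$$

At the first date, the density of $S_i$ at $z\in[0,a]$, given $H^{i-1}$ and $u$, is within constant factors of $\Pr_u(S_{i-1}\ge z-a\mid H^{i-1})$. This is nonincreasing in $z$. Passing to state $d$ multiplies the density by a constant times $e^{-z}$. So (15) holds at the first date. From $[0,a/8]$ the walk stays in that interval for one more step with probability at least $c$. Hence (15) holds for any fixed number of initial dates.

For later dates, let $\sigma_n(z)$ be the probability in state $d$ that the walk started at $z$ stays positive for $n$ steps. Two steps above $a/2$ carry the walk from $0$ past $a$. So for $z\in[0,a]$,

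$$
\sigma_n(0)\le\sigma_n(z)\le\sigma_n(a)\le C\sigma_{n+2}(0)\le C\sigma_n(0).
$$

By Iglehart's theorem, a run of any age survives $k$ more dates in state $d$ with conditional probability at most $C\rho^k$. Fix $k$ so that this is at most $1/2$. Survival is certain from above $ka$, so $\Pr_d(S_i\le ka\mid H^i)\ge1/2$ at every date of the run.

From any point of $[0,ka]$, the walk enters $[0,a/8]$ at step $2k$, staying positive, with probability at least $c$. It need only stay close to the straight path to $a/16$, whose steps have size at most $a/2$. This proves (15).

By (15), $\nu_i([0,a/8])\ge ce^{-L_i}$. Inequality (4) now holds at the first date of a run as well. Indeed, the counterpart of (15) for $Z$ gives $\Pr_u(S_{i-1}\ge-a/8\mid H^{i-1})\ge c$, and this is trivial when $i=1$. A signal above $5a/8$ then gives $S_i\ge a/2$.

Averaging the formula of Lemma 1 over the signal, the value of conversing is

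$$
\bar V_i=\Pr(u\mid H^i)\int_0^a\min\{V_i^-(s),V_i^+(s)\}f(-s)\,ds.
$$

Restricting to $s\in[a/5,a/4]$ gives $\bar V_i\ge ce^{-L_i}$. Also $\bar V_i\le\Pr(d\mid H^i)\le e^{-L_i}$.

So everyone converses while $|L_i|\le\log(1/\varepsilon)-C$, and nobody converses when $|L_i|>\log(1/\varepsilon)$. By (5), $|L_i|$ has bounded upward steps. The first refusal therefore occurs at $|L_i|=\log(1/\varepsilon)+O(1)$, and by (F) it starts a permanent cascade.

A run on $Y$ survives $n$ dates with probability at most $C\rho^n$ in state $d$. It does so with probability at least $c$ in state $u$, where the drift is positive. After $n$ dates, then, $L_i\ge n\log(1/\rho)-C$. So no run lasts more than $C\log(1/\varepsilon)$ dates without a refusal.

The expected number of runs is bounded, because the probability that $S_i$ has the wrong sign decays exponentially in $i$. The first refusal thus occurs after at most $C\log(1/\varepsilon)$ dates in expectation. Equation (14) and its counterpart for $Z$ give the bounds on the probability of a wrong cascade. ∎

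### Proof of the Corollary

Lemma 4(b) always applies with $t=0$. For large $L_i$, Individual $i+1$ can choose $Z$ only if $S_i\le a$. So by (5),

$$
L_{i+1}-L_i\le\frac1p\int_0^ae^{L_i-z}g_i(z)\,dz\le Ce^{-(\lambda-1)L_i}.
$$

Since increments are always bounded, $e^{(\lambda-1)L_i}$ grows by at most $C$ per date along a run.

By Proposition 1, with probability at least $1/3$ some run on $Y$ passes $L^*-1$. Such a run has at least $ce^{(\lambda-1)L^*}$ dates at which (12) holds with $\delta=1$. At each of them the conditional probability of a conversation is at least $c$.

The expected number of conversations is the expected sum of these conditional probabilities over all dates. It is therefore at least $cR_Y(\varepsilon)^{-(\lambda-1)}$, which is the stated bound. The comparisons follow from Propositions 1 and 2, since $\lambda>1$ for both projects. ∎

### Proof of Proposition 3

Now $H^i$ also records who conversed. As in (3), $e^{-L_i}$ is a conditional mean of $e^{-S_i}$. So any bound on $|S_i|$ given $H^i$ is also a bound on $|L_i|$.

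Call $H^i$ *active* if Individual $i+1$ converses with positive probability after it. This requires $\Pr(|S_i|<a\mid H^i)>0$. We show by induction that $|S_i|\le3a$ almost surely after an active history.

If Individual $i$ did not converse, then $S_i=L_{i-1}+X_i$ lies in a publicly known interval of length $2a$. That interval meets $(-a,a)$, so $|S_i|\le3a$. This covers $i=1$. If he did converse, then $H^{i-1}$ was active and he was a doubter. Hence $|S_i|\le\max\{|S_{i-1}|,a\}\le3a$.

After an active history, therefore, $|L_i|\le3a$, and both $|S_{i+1}|$ and $|L_{i+1}|$ are at most $4a$.

After any other history, $S_{i+1}=L_i+X_{i+1}$. If $|L_i|>a$, the choice is uninformative and $L_{i+1}=L_i$. If $|L_i|\le a$, then $|L_{i+1}|\le2a$.

It follows that $|L_i|\le4a$ and $|S_i|\le5a$ at all dates. An individual with log odds $S_i$ errs with conditional probability $1/(1+e^{|S_i|})\ge1/(1+e^{5a})$. ∎
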